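# Unconditional Lower Bounds for the Full von Stengel-Forges Relaxation of Team-Maxmin Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-Maxmin Equilibrium (TME) of a multiplayer extensive-form game solves a non-convex program. Zhang, An and Subrahmanian accelerated this program by adding some of the linear equations that the team's correlation plan satisfies. We ask how far this approach can go. Adding all such equations gives the *full von Stengel-Forges relaxation*. We prove two lower bounds for deterministic algorithms that compute its value on trees with $N$ nodes, and neither uses a complexity assumption. First, for every fixed team size $k\ge4$ and every $\epsilon>0$, no word RAM computes the value in time $O(N^{(k-1)/2-\epsilon})$, although the relaxation of the hard games has only $\Theta(N^{k/2})$ variables. Second, for unbounded team size there is a constant $c>0$ such that distinguishing value $1$ from value below $N^{-c}$ is EXP-complete, even with payoffs in $\{0,1\}$. Thus no polynomial-time algorithm approximates the value within a factor $N^c$, while the existing relaxation is within a factor $N$ for nonnegative payoffs. Unless PSPACE = EXP, the full relaxation is harder than the problem it relaxes.

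## 1 Introduction

Zero-sum two-player Extensive-Form Games (EFGs) with perfect recall are solved by small linear programs [von Stengel, 1996]. When one side is a team whose members randomize independently, the corresponding solution concept is Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997]. Its program contains products of the members' strategies and is NP-hard [Celli and Gatti, 2018]. Global solvers therefore depend on the bounds that convex relaxations provide.

Zhang, An and Subrahmanian [2022] represent these products by a correlation plan and constrain it by flow equations modeled on von Stengel and Forges [2008]. They report a speedup of about four orders of magnitude. To keep the constraints few, they impose a flow equation only when a node of the tree witnesses it. The natural improvement is to impose all of them. For two members, this gives the usual von Stengel-Forges polytope. For larger teams the program grows quickly, but size alone proves nothing, since many large programs yield to separation oracles or compact reformulations. Can the improved bound be computed, or at least approximated?

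Earlier lower bounds do not answer this question. Those for team equilibria assume P ≠ NP or the exponential time hypothesis [Celli and Gatti, 2018; Carminati *et al.*, 2026]. Kalai *et al.* [2014] proved EXP-hardness for the closely related no-signaling value, but their games are described by circuits and have exponentially large trees. For explicit inputs, unconditional bounds $N^{\Omega(k)}$ are known for $k$-consistency [Berkholz, 2013]. Such bounds, and EXP-completeness, were recently proved for Weisfeiler-Leman equivalence [OpenAI, 2026a; 2026b; arXiv:2612.37711]. These are exact decision problems for other hierarchies.

**Contributions.** *First*, we show that the full relaxation is the strongest one obtainable by adding linear equations to the correlation plan, and that it implies the McCormick constraints. *Second*, for each fixed $k\ge4$, we prove a time lower bound within a factor $N^{1/2+\epsilon}$ of the program's size on the hard games. *Finally*, for unbounded teams, we prove that approximation within a polynomial factor is EXP-hard. For nonnegative payoffs, the worst-case factor by which the relaxation of Zhang *et al.* approximates the full one can therefore be improved in polynomial time only in the constant of its exponent.

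## 2 Preliminaries

We consider a zero-sum EFG with $N$ nodes in which a team $T=\{1,\dots,k\}$ faces one adversary. Every player has perfect recall. The tree is given explicitly, with rational data. Leaf $z$ has team payoff $u(z)$ and chance probability $c(z)$.

A *sequence* of member $i$ is either empty or of the form $\mathrm{seq}(I)a$. Here $I$ is an information set of $i$, $\mathrm{seq}(I)$ lists the actions of $i$ leading to $I$, and $a$ is an action at $I$. A *realization plan* $r_i\ge0$ satisfies $r_i(\emptyset)=1$ and $\sum_a r_i(\mathrm{seq}(I)a)=r_i(\mathrm{seq}(I))$.

Information sets of different members are *connected* if some path from the root meets both. Following Zhang *et al.* [2022], a joint sequence $\sigma=(\sigma_i)_{i\in T}$ is *relevant* if the last information sets of its nonempty components are pairwise connected. The space $\mathcal X$ of correlation plans consists of the vectors
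$$x(\sigma)=\prod_{i\in T}r_i(\sigma_i),\qquad \sigma\text{ relevant}.$$
For a compact set $\mathcal S$ of vectors with these coordinates, let
$$v(\mathcal S)=\max_{y\in\mathcal S}\ \min_{r}\ \sum_z u(z)c(z)\,y(\mathrm{seq}_T(z))\,r(\mathrm{seq}_{\rm adv}(z)),$$
where $r$ ranges over the adversary's realization plans. The TME value is $v(\mathcal X)$. Comparing it with a threshold is an existential problem over the reals, so it lies in PSPACE [Canny, 1988].

Zhang *et al.* use two supersets of $\mathcal X$. The set $\mathcal M$ is given by recursive McCormick envelopes [McCormick, 1976]. The set $\mathcal Y$ consists of the $[0,1]$-valued vectors satisfying their node-witnessed equations.

## 3 Using All Linear Equations of the Correlation Plan

We define the *full von Stengel-Forges polytope* $\mathcal F$ by
$$y\ge0,\qquad y(\emptyset,\dots,\emptyset)=1,\tag{1a}$$
$$\sum_a y(\sigma_{-i},\mathrm{seq}(I)a)=y(\sigma_{-i},\mathrm{seq}(I)).\tag{1b}$$
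Eq. (1b) is imposed whenever the sequences on its left are relevant. By perfect recall, the sequence on its right is then relevant too. No valid linear equation can strengthen this polytope. (All propositions are proved in the Appendix.)

**Proposition 1.** *In any EFG, $\mathcal F$ is the set of nonnegative points of the affine hull of $\mathcal X$. Moreover, $\mathcal X\subseteq\mathcal F\subseteq\mathcal M\cap\mathcal Y$.*

The existing relaxation approximates the full one within a factor $N$, simply because its variables lie in $[0,1]$.

**Proposition 2.** *If $u\ge0$, then $v(\mathcal F)\le v(\mathcal Y)\le N\,v(\mathcal F)$.*

There are at most $\min(N^k,2^N)$ relevant sequences. Linear programming therefore computes $v(\mathcal F)$ in polynomial time for fixed $k$, and in exponential time in general.

## 4 Lower Bounds for the Full Relaxation

Both constructions are *test games*. Each member has a set of questions and a set of actions. A *test* consists of some members, one question for each, and a predicate on their actions. The adversary chooses a test from a given list. Its members then move in turn, each seeing only its own question. The team receives $1$ if the predicate holds and $0$ otherwise.

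The team's information sets are the (member, question) pairs. Two are connected exactly when they occur in a common test. Call a set of pairwise connected pairs a *clique*. By Eq. (1), a point of $\mathcal F$ is a family of distributions $\mu_C$ on the actions of each clique $C$, such that $\mu_C$ is the marginal of $\mu_{C'}$ whenever $C\subseteq C'$. Its value is the smallest probability with which it passes a test.

### 4.1 Teams of Fixed Size

Our machine model is the deterministic RAM with $O(\log N)$-bit words and the standard arithmetic and Boolean instructions. To obtain a precise exponent, we need to simulate it with almost no overhead.

A *cube program* has a dimension $\ell$ and a set $A$ of labels. Each label is defined as a literal $p_j=b$, a conjunction $a'\wedge a''$, a disjunction $a'\vee a''$, or $\mathrm{flip}(j,a')$. Definitions may be cyclic. They are evaluated at all vertices $p\in\{0,1\}^\ell$ by taking the least fixed point, where $\mathrm{flip}(j,a')$ holds at $p$ if $a'$ holds at $p$ with bit $j$ flipped. The program *accepts* if a designated goal label holds somewhere.

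**Proposition 3.** *Suppose a RAM with $\mathrm{poly}(n)$-bit words decides a language in $2^n\mathrm{poly}(n)$ steps. From an input of length $n$, one can construct in polynomial time a cube program of dimension $n+O(\log n)$ that accepts exactly when the RAM does.*

The proof follows the idea of simulating RAMs by cyclic circuits [Heath *et al.*, 2023] and uses monotone routing [Leighton, 1992].

Next we divide a vertex among $k-1$ members, so that the tree lists only pairs of pieces. The members check the program using the secret-sharing protocol of Goldreich *et al.* [1987]. Barrett and Pironio [2005] used such sharing for no-signaling correlations, and Ishai *et al.* [2007] verified it by comparing pairs of parties.

**Proposition 4.** *Fix $k\ge3$. A cube program whose dimension is divisible by $k-1$ yields a $k$-member test game with $v(\mathcal F)=1$ exactly when the program does not accept. Each member has $2^{\ell/(k-1)}|A|$ questions and $O_k(1)$ actions. There is one test for each pair of members and pair of questions, computable in time $\mathrm{poly}(\ell,|A|)$.*

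**Theorem 1.** *For every $k\ge4$ and $\epsilon>0$, no deterministic word RAM decides whether $v(\mathcal F)=1$ for $k$-member teams in time $O(N^{(k-1)/2-\epsilon})$. This holds for test games with two team moves per play and $\Theta(N^{k/2})$ relevant sequences.*

*Proof.* We diagonalize as in Cook and Reckhow [1973]. Read an input of length $n$ as a padded program, run it on that input for $2^n$ steps with $n^2$-bit words, and reverse its answer. Proposition 3 applies to the resulting language. No RAM with $O(n)$-bit words decides it in time $O(2^{(1-\epsilon')n})$ for any $\epsilon'>0$.

Pad the dimension to a multiple of $k-1$ and apply Proposition 4. The game has $N=2^{2n/(k-1)}\mathrm{poly}(n)$ nodes and is built in time $2^{2n/3}\mathrm{poly}(n)$. The assumed algorithm would solve it in time $2^{(1-2\epsilon/(k-1))n}\mathrm{poly}(n)$, a contradiction. ∎

### 4.2 Teams of Unbounded Size

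We now turn to approximation. Fix an EXP-complete language and an input of length $n$. "Polynomial" refers to $n$.

A *system* has variables whose names and values have polynomial length, and constraints whose indices have polynomial length. Given an index, one can in polynomial time check its validity, compute the names of its variables, and evaluate it on given values. A system is a *succinct formula* if its values are bits and its constraints are clauses $x_1=b_1\vee x_2=b_2\vee x_3=b_3$. We call $b$ the *signs* of the clause.

A *$K$-slot strategy* assigns to each $K$-tuple of names a distribution on $K$-tuples of values. It must be *no-signaling*: the marginal on any set of slots depends only on the names in those slots. A *trial* draws a tuple of names and a list of constraints, each placed on distinct slots that carry its variables. The *shape* of an outcome records only the slots used by each entry of the list.

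**Proposition 5.** *There is a constant $\theta>0$ for which one can construct, in polynomial time, a succinct formula $\Phi$, a polynomially bounded $K$, and a list of shapes with these properties.*

1. *On a yes-input, $\Phi$ is satisfiable.*
2. *On a no-input, there is a trial using only the listed shapes in which every $K$-slot strategy violates at least a $\theta$ fraction of the entries with probability at least $1-1/n$.*

We start from Kalai *et al.* [2014] and reuse their ideas of conditioning and majority decoding, together with standard arithmetization [Babai *et al.*, 1991; Ben-Sasson and Sudan, 2008]. Having only polynomially many shapes is what produces a polynomial gap.

The formula still has exponentially many names, which a small tree cannot list. We therefore give each member only a constant number of bits of encoded names. A clique with enough of these bits determines a name. Any other clique learns nothing about the corresponding value. This combines polynomial secret sharing [Ben-Or *et al.*, 1988] with proofs of proximity. Related uses of such proofs appear in reconfiguration [Hirahara and Ohsaka, 2024] and zero knowledge [Gur *et al.*, 2025].

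**Proposition 6.** *From the output of Proposition 5, one can construct in polynomial time a test game with $v(\mathcal F)=1$ on yes-inputs and $v(\mathcal F)\le2/n$ on no-inputs. Each member has two actions and $O(1)$ questions, and each test involves $O(\log n)$ members.*

Since $N$ is polynomial in $n$, and $v(\mathcal F)$ is computable in exponential time, we obtain our second result.

**Theorem 2.** *For unbounded team size, there is a constant $c>0$ such that distinguishing $v(\mathcal F)=1$ from $v(\mathcal F)<N^{-c}$ is EXP-complete. This holds for games of depth $O(\log N)$ with no chance moves, payoffs in $\{0,1\}$, and $O(1)$ binary information sets per member.*

Because P ≠ EXP, no deterministic polynomial-time algorithm always returns a number in $[v(\mathcal F),N^c v(\mathcal F)]$ on these games. This covers every polynomial-time method of selecting equations, generating columns, or reformulating the program. Unless PSPACE = EXP, polynomial space does not suffice either, although it suffices to compare the exact TME value with a threshold.

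## 5 Conclusions

Adding linear equations to the correlation plan leads to a canonical strongest relaxation. Computing its value takes nearly as long as writing it down on our fixed-size teams, and even coarse approximation is intractable for unbounded teams. These bounds concern $v(\mathcal F)$. They give no unconditional bound for TME itself or for incomparable relaxations. The exact time exponent for fixed $k$ and the best approximation exponent remain open.

## Appendix

### A.1 Proofs of Propositions 1 and 2

Every point of $\mathcal X$ satisfies Eq. (1). Choose a default action at each information set, and call a relevant sequence *free* if none of its components ends in a default action. Eq. (1b) replaces a component ending in a default action by its parent and its other siblings. Hence a solution of the equations is determined by its free coordinates.

The numbers $r_i(\mathrm{seq}(I)a)$, for non-default $a$, range over a set with nonempty interior. On $\mathcal X$, the free coordinates are distinct monomials in these numbers, so they are linearly independent. The affine hull of $\mathcal X$ is therefore the whole solution space. In particular, $\mathcal F$ satisfies the equations of $\mathcal Y$.

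Fix $y\in\mathcal F$ and a relevant $\sigma$. Let $D_i$ contain $\sigma_i$ and every sequence that follows $\sigma_i$ to one of its information sets and ends there with a different action. By repeated use of Eq. (1b), summing component $i$ over $D_i$ makes it empty. Thus $y$ is a probability distribution on $\prod_iD_i$. Under it, the coordinate obtained by keeping only the components of $\sigma$ in $S\subseteq T$ is the probability that all those components occur. The bounds $y\le1$ and the McCormick inequalities are now the elementary bounds on the probability of an intersection. This proves Proposition 1.

For Proposition 2, choose for each leaf a pure team profile that plays toward it, and average their plans. The result lies in $\mathcal F$ and is at least $1/N$ at every $\mathrm{seq}_T(z)$. Every point of $\mathcal Y$ is at most $1$ there. ∎

### A.2 Proof of Proposition 3

**Reading each record once.** Keep the RAM's memory in a binary trie. Store each trie node in the machine state of the step that creates it, and refer to it by that step's number. An access reads a root-to-leaf path, one node per step, and then recreates the path from the bottom up. No stored node is read twice.

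The computation thus has polynomial-length states $S_0,S_1,\dots$ and halts before step $2^{\ell-1}$, where $\ell=n+O(\log n)$. Polynomial-size circuits compute a target $q(t)$ from $S_t$, and compute $S_{t+1}$ from $S_t$ and $S_{q(t)}$. A real read has $q(t)\le t$. A step without a read uses $q(t)=2^{\ell-1}+t$, whose state is defined to be zero. The map $q$ is injective.

**Programming the cube.** Give each vertex polynomially many write-once buffers. Represent each bit by two labels, "is 0" and "is 1", neither of which holds until the buffer is filled. Cube programs can express the following instruction: once certain buffers are filled, apply a polynomial-size circuit to them and to the vertex address, and conditionally write the result to a buffer here or at a neighbor. Multiple writers are combined by disjunction. The representation is faithful provided no buffer receives two different contents.

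A message can be passed from $p$ to $p+1$ by flipping the trailing ones and then the preceding zero. We use a separate buffer for each number of trailing ones and each stage. The vertex and buffer then determine the sender, so these messages never collide.

**Routing.** Vertex $t$ stores $S_t$. Let $u_j(t)$ be the first $j$ bits of $q(t)$, and let $c_j(t)$ count earlier requests with that prefix. Injectivity gives $c_j(t)<2^{\ell-j}$. Request $t$ visits the vertices $(u_j(t),c_j(t))$ for $j=0,\dots,\ell$. The first is $t$ and the last is $q(t)$.

At level $j$, vertex $(u,c)$ receives from $(u,c-1)$ the numbers of earlier requests with prefixes $u0$ and $u1$. These are zero if $c=0$. It thereby learns the next vertex $(u,\beta,c')$ of its request, where $\beta$ is a bit, and passes on the updated counts. The request moves by overwriting $c$ with $\beta c'$, starting at the least significant bit. After $i$ overwrites it occupies buffer $(j,\beta,i)$.

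Suppose two requests meet in such a buffer. They have the same $u$ and $\beta$, and $|c_1-c_2|<2^i$. Hence $0<|c_1'-c_2'|<2^i$. But meeting also requires $c_1'\equiv c_2'\pmod{2^i}$, a contradiction.

Each request records its route, and the reply retraces it in a second set of buffers. By induction on $t$, all buffers needed for step $t$ receive their intended contents, and no other contents are written. The goal label says that a stored state is accepting. ∎

### A.3 Proof of Proposition 4

**Rules with $k$ variables.** Let $Q=\{0,1\}^{\ell/(k-1)}\times A$, so that a question consists of a *chunk* and a label. A tuple $x\in Q^{k-1}$ determines a vertex $p(x)$ by concatenating its chunks. Write $x[i\leftarrow z]$ for replacement of coordinate $i$. We use relations $H_1,\dots,H_{k-1}$, Left and Right, with the following rules.

1. $H_i(x)$, if the label of $x_i$ is a true literal about chunk $i$.
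2. $H_i(x)\Rightarrow H_i(x[i\leftarrow z])$, in either of two cases. In the first, the two chunks agree and the label of $z$ is a disjunction with the label of $x_i$ as an argument. In the second, the label of $z$ is $\mathrm{flip}(j,\text{label of }x_i)$, bit $j$ lies in chunk $i$, and the two chunks differ exactly there.
3. $H_1(x)\Rightarrow\mathrm{Left}(x[1\leftarrow z])$, if the two chunks agree and the label of $z$ is a conjunction whose left argument is the label of $x_1$. Right is analogous, and $\mathrm{Left}(x)\wedge\mathrm{Right}(x)\Rightarrow H_1(x)$.
4. For $j\ne i$: $H_i(x)\Rightarrow H_j(x)$ if $x_i$ and $x_j$ have the same label, and $H_i(x)\Rightarrow H_i(x[j\leftarrow z])$ if $z$ and $x_j$ have the same chunk.
5. $S(x)\Rightarrow S(x[i\leftarrow z])$ if $z=x_i$, for every relation $S$.
6. $H_1(x)\Rightarrow$ false, if the label of $x_1$ is the goal.

Rule 4 moves a label to any coordinate and resets the other labels freely. By induction in both directions, $H_i(x)$ is derivable exactly when the label of $x_i$ holds at $p(x)$. So false is derivable exactly when the program accepts. Each rule uses at most $k$ variables, and each side condition involves at most two.

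For every relation $S$ and injection $\pi:[k-1]\to[k]$, introduce an *atom bit* whose *owners* are the image of $\pi$. At questions $q\in Q^k$, it stands for $S(q_{\pi(1)},\dots,q_{\pi(k-1)})$. For every side condition and ordered pair of members, introduce a *condition bit* owned by that pair. Let $V$ be a circuit over $\mathbb F_2$ in these bits that checks all rules under all injective assignments of variables to members. It depends only on $k$.

**The game.** A member's action contains a share of each input bit it owns. Its shares of other inputs are zero. Member 1 holds the constant $1$, and shares are added at addition gates.

Consider a multiplication gate with input shares $(s_i)$ and $(s_i')$. For each $i\ne j$, the action of $i$ contains a bit $e_{ij}$ and the action of $j$ contains a bit $e'_{ij}$. They are required to satisfy
$$e_{ij}+e'_{ij}=s_is'_j.\tag{2}$$
The gate's share for $i$ is $s_is_i'+\sum_{j\ne i}(e_{ij}+e'_{ji})$. Finally, each action contains a claimed list of all $k$ shares of the output of $V$.

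The test for two members checks their instances of Eq. (2), and that their shares of their common condition bits sum to the true values. It also checks that their claimed lists agree, sum to $1$, and contain their own output shares correctly. If all pairs pass, the shares of each wire sum to its value, so $V=1$.

**If the program does not accept.** At $q$, give the atom bits their values in the least model of the rules. Share every input uniformly among its owners. Choose each pair in Eq. (2) uniformly subject to that equation, gate by gate, and report the true output shares. All tests pass.

Now delete member $i$. The remaining shares of an input owned by $i$ are uniform, and no other input depends on $q_i$. Each bit paired with a bit of $i$ in Eq. (2) is fresh and uniform. The other pairs are generated from the remaining members' shares. The claimed list is determined by their output shares, since it sums to $1$. Thus the law of the remaining actions is independent of $q_i$. These distributions and their marginals form a point of $\mathcal F$ of value $1$.

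**If $v(\mathcal F)=1$.** At an optimal point, $V=1$ almost surely at every $q$. We claim that each derivable $S(x)$ has atom bit $1$ almost surely for every $\pi$ and every $q$ carrying $x$ along $\pi$.

Induct on derivations. Assigning the last rule's variables to members proves the claim for one $\pi$ and one $q$. The atom depends only on its owners' actions, so we may change the remaining member's question to $x_i$. Rule 5 then moves coordinate $i$ to that member. Such moves connect all injections, which proves the claim. By Rule 6, the program does not accept. ∎

### A.4 Tools for Propositions 5 and 6

We use four published results.

**Fact 1** [Kalai *et al.*, 2014]. Every language in EXP has a one-round proof system with polynomially many provers and a polynomial-time verifier. On yes-inputs, some deterministic provers are always accepted. On no-inputs, every no-signaling strategy is accepted with probability at most $1/2$.

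**Fact 2** (proofs of proximity applied to a good code [Ben-Sasson *et al.*, 2006; Dinur, 2007]). There are a constant $\gamma>0$ and polynomial-time binary encodings $E$ of relative distance at least $\gamma$ and distance $\Delta\ge3$ with the following property. A circuit on at most nine strings of equal length can be converted in polynomial time into a 3-CNF *proximity formula*, on one block per string and additional proof bits, such that:

- the encodings of accepted strings extend to a satisfying assignment;
- if an assignment violates less than a $\gamma$ fraction of the clauses, then every block is within $\Delta/4$ of a codeword and the circuit accepts the decoded strings.

By splitting and repeating clauses, and decreasing $\gamma$, we may assume that each clause has three distinct variables including a proof bit. We may also prescribe any sufficiently large number of clauses. Strings are padded as needed.

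**Fact 3** (expander walks [Ajtai *et al.*, 1987]). Fix $\beta>0$. For a set of polynomial size, one can list in polynomial time sequences of $O(\log n)$ elements such that every subset of density at least $\beta$ is missed by at most a $1/n$ fraction of them.

Let $P\subseteq\mathbb F\setminus\{0\}$, where $\mathbb F$ is a finite field and $|P|\ge100d$. A *table* consists of univariate polynomials $\mathrm{row}_i$ and $\mathrm{col}_j$ of degree at most $d$, for $i,j\in P$.

**Fact 4** [Polishchuk and Spielman, 1994]. If $\mathrm{row}_i(j)\ne\mathrm{col}_j(i)$ on less than 1% of the cells $(i,j)$, then some polynomial of degree at most $d$ in each variable agrees with $\mathrm{row}_i(j)$ on at least 98% of them.

This also holds for vector-valued tables, by passing to an extension field. To *decode* a table, take such a polynomial with maximum agreement, breaking ties by a fixed rule, and evaluate it at $(0,0)$. The *decoded bit* of a scalar table is $1$ if this value is $1$, and $0$ otherwise.

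**Lemma 1.** *Consider four tables and a polynomial $\Lambda(\xi,\zeta,\alpha_1,\alpha_2,\alpha_3,\beta)$. Suppose that substituting polynomials of degree at most $d$ in each of $\xi,\zeta$ for the last four arguments gives degree at most $4d$ in each. Call a cell good if rows and columns agree there in all four tables and $\Lambda$ vanishes at that cell and its entries. If less than 1% of the cells are bad, then $\Lambda$ vanishes at $(0,0)$ and the four decoded values.*

*Proof.* Substitute the four polynomials of maximum agreement. By Fact 4, the result vanishes on at least 91% of the cells. A nonzero result could vanish on at most a fraction $8d/|P|\le0.08$. ∎

### A.5 Proof of Proposition 5

**Step 1: a formula without a gap.** Apply Fact 1. Introduce a variable for each prover, question and answer position. For each random string, add private variables and clauses, each on three distinct variables, expressing that the verifier accepts. The resulting succinct formula $\Phi_0$ is satisfiable on yes-inputs.

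Its trial draws a random string, uses one slot for each answer position of each prover and each private variable, and lists that string's clauses. Let $K_0$ be the number of slots. A strategy induces no-signaling provers. On no-inputs, it therefore violates some entry with probability at least $1/2$.

**Step 2: an algebraic system.** Let the names of $\Phi_0$ have $m$ bits. By the Cook-Levin construction, there is a polynomial-size Boolean formula in $z=(z_1,z_2,z_3,b_1,b_2,b_3,\tau)\in\{0,1\}^M$ that is satisfiable in $\tau$ exactly when the names $z_h$ and signs $b_h$ form a clause. Let $\varphi$ be its arithmetization and put $d=\deg\varphi+3m$. Take a field of characteristic two and polynomial size with $P=\mathbb F\setminus\{0\}$ and $|P|\ge100d$.

If $X$ is the multilinear extension of a satisfying assignment, the left side below vanishes on the Boolean cube. Division therefore gives a vector $B$ of polynomials of degree at most $d$ with
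$$\varphi(z)\prod_{h=1}^3\bigl(X(z_h)-b_h\bigr)=\sum_{\nu=1}^M z^{(\nu)}(z^{(\nu)}-1)B_\nu(z).\tag{3}$$

The new system has variables for the values of $X$ and $B$ at points, and for their restrictions, of degree at most $d$, to parametrized lines. Constraint $(a,w,j)\in\mathbb F^M\times\mathbb F^M\times P$ reads eight variables. These are the line $a+\zeta w$ and the point $a+jw$ for $B$, and the three projections of each for $X$. It checks that every line takes its point's value at $j$, and that Eq. (3) holds at the point. The system is satisfiable on yes-inputs.

Its trial draws $\lambda$ independent uniform constraints, with $\lambda$ odd. The slots are the elements of a field of size $K_1$. The $8\lambda$ requests are placed by a random polynomial of degree below $16$, conditioned on giving distinct slots. There are at most $K_1^{16}$ shapes.

Fix a no-input and a strategy. Let $f$ be the fraction of these constraints violated, and let $G$ be the event $f<\theta_1:=1/3200$. We show that $\Pr(G)\le1/n$ for suitable polynomials $\lambda$ and $K_1$. Assume $\Pr(G)>0$.

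*Decoding a strategy for $\Phi_0$.* A *grid* through $z$ with directions $v,w$ requests the rows $z+iv+\zeta w$, the columns $z+\xi v+jw$, and the points $z+iv+jw$, for $i,j\in P$.

Given $K_0$ names, run the trial and also request $\lambda$ independent random $X$-grids through each name. Reserve room for $\lambda$ $B$-grids. Place these additional requests by a uniformly random injection into the unused slots. Condition on $G$, and answer each name by the majority of its decoded bits.

The joint law of $G$ and any subset of these answers depends only on the corresponding names. So this is a $K_0$-slot strategy. Let $J$ be the total number of requests, and choose $K_1\ge\lambda J^2$.

*Testing one clause.* Fix the names and a clause placed on three of the $K_0$ slots, and choose a Boolean $z$ describing it with $\varphi(z)=1$. We work without conditioning on $G$.

Choose uniform shifts $s,s'\in\mathbb Z_\lambda$. For each $a\in\mathbb Z_\lambda$, form a *run* from grids $a$, $a+s$ and $a+s'$ of the three slots. Complete their directions with fresh uniform coordinates, and request the resulting $B$-grid through $z$. Each cell of a run has a row constraint $(z+iv,w,j)$ and a column constraint $(z+jw,v,i)$. Choose one constraint uniformly from each run, and let $f'$ be the fraction violated. Since $0\notin P$, these constraints and the trial's constraints are $2\lambda$ independent uniform constraints.

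Condition on the requests and answers of the trial and the $X$-grids. By no-signaling, the shifts remain uniform. If the three majorities violate the clause, then in expectation at least $1/8$ of the runs have decoded bits that violate it. Apply Lemma 1 to Eq. (3) on the plane of such a run. At the origin the right side is zero and the left side is not, so at least $1/200$ of the run's constraints fail. The conditional mean of $f'$ is thus at least $2\theta_1$. Jensen's inequality gives
$$\Pr(G\text{ and the clause is violated})\le\mathbb E(f-f')^2/\theta_1^2.\tag{4}$$

*The second moment.* Our placement is a 16-wise independent one conditioned on injectivity, an event of probability at least $1-J^2/K_1$. Hence the slots of any 16 requests are within total variation distance $O(1/\lambda)$ of uniformly random distinct slots.

Let $\kappa$ be the probability that two independent uniform constraints, placed on uniformly random distinct slots, are both violated. It is well defined by no-signaling. Any two of our $2\lambda$ constraints are both violated with probability $\kappa+O(1/\lambda)$. In the expansion of $(f-f')^2$, the coefficients sum to zero and the diagonal has total weight $2/\lambda$. Therefore $\mathbb E(f-f')^2=O(1/\lambda)$.

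There are at most $8K_0^3$ placed clauses for a given tuple of names. Step 1 and Eq. (4) give $\Pr(G)/2\le O(K_0^3/\lambda)$. A sufficiently large $\lambda=O(nK_0^3)$ yields $\Pr(G)\le1/n$.

**Step 3: returning to clauses.** Replace each variable by the bits of its encoding. Take one proximity formula for the circuit that evaluates a constraint from its eight values and its index $\rho$. Each constraint receives a copy, with private proof bits and a private ninth block.

Force each bit of the ninth block to equal the corresponding bit of $E(\rho)$, using four clauses with two dummy variables. Repeat clauses so that the forcing part and the proximity part have equal size. The pattern of variables is the same in all copies, and only signs depend on $\rho$. If less than a $\gamma/16$ fraction of a copy fails, its ninth block is within $\Delta/2$ of $E(\rho)$. That block then decodes to $\rho$, and the decoded values satisfy the constraint.

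This defines $\Phi$. In the trial, replace each slot by slots for its encoded bits, and give each entry fresh slots for its private bits. The old shape determines the new one. Nearest-codeword decoding turns any strategy for $\Phi$ into a strategy for the algebraic system. The proposition follows with $\theta=\theta_1\gamma/16$. ∎

### A.6 Proof of Proposition 6

A *link* $e=(r_1,r_2,r_3,b)$ consists of three distinct slots and three signs. A *group* is a slot or a link.

**Questions.** Each slot $r$ has a block of *question variables*, intended to encode a name. Let $\Psi_r$ be a proximity formula on this block for the circuit that always accepts. For a link $e$, let $\Psi_e$ be a proximity formula on its three slots' blocks and a private index block. Its circuit checks that the index describes a clause of $\Phi$ with these names and signs $b$. The proof bits are private question variables, and all these formulas have $W\ge600$ clauses.

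Choose a constant $D$ with $600^{-1/D}\ge1-\gamma$. Identify $P=[W]^D$ with a set of nonzero elements of a field of characteristic two and polynomial size. Put $t=\lfloor|P|/600\rfloor$ and $d=6t$.

For a group $g$ and $i\in P$, *window* $(g,i)$ consists of the $D$ clauses of $\Psi_g$ numbered by $i$. Whoever sees a link's window $(e,i)$ also sees $(r,i)$ for its three slots. A member's questions are the assignments to the variables in its windows that satisfy those windows' clauses. Questions of distinct members are *compatible* if they agree on common variables.

**Members.** Each slot has a scalar table, and each link has a table with values in $\mathbb F^2$. Encode every row and column by $E$. Each bit of row $i$ or column $i$ of group $g$ is chosen by a separate member, who sees window $(g,i)$.

For each link $e$ and cell $(i,j)$, let $\Theta_{e,i,j}$ be a proximity formula on the eight corresponding row and column blocks. It states that the cell is good for
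$$\Lambda=\prod_{h=1}^3(\alpha_h-b_h)-\xi\beta_1-\zeta\beta_2.$$
These formulas all have the same number of clauses. Each proof bit is chosen by a separate member, who sees $(e,i)$ and $(e,j)$. Every member has two actions and $O(1)$ questions.

**Tests.** A *position* of a shape consists of an entry, a cell and a clause number. Together with three signs, it identifies a clause of some $\Theta_{e,i,j}$. Apply Fact 3 to the positions of each shape, with density $\theta\gamma/100$.

Create a test for every resulting sequence, every choice of signs along it, and every pairwise compatible choice of questions for the members involved. The test requires all the identified clauses to hold. Also create an always-passing test for every compatible pair, so that connected means compatible. The sequences have length $O(\log n)$, so the tree has polynomial size.

**No-inputs.** Fix a point of $\mathcal F$. Given $K$ names, assign each slot's question variables the encoding of its name and a fixed valid proof. This gives compatible questions to all members of the slots' tables. Sample their actions and take the decoded bit of each table. The result is a $K$-slot strategy.

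Draw an outcome of the trial from Proposition 5. For each listed link, extend the question assignment to satisfy $\Psi_e$. This enlarges the clique without changing the law of the decoded bits.

With probability at least $1-1/n$, at least a $\theta$ fraction of the entries are violated. By Lemma 1, each violated entry has at least 1% bad cells. By Fact 2, each bad cell has at least a $\gamma$ fraction of violated clauses. A random sequence from Fact 3 then misses all violated positions with probability at most $1/n$. We have described a distribution on tests that is passed with probability at most $2/n$. Hence $v(\mathcal F)\le2/n$.

**Yes-inputs.** Let $\alpha$ satisfy $\Phi$, extended by zero to unused names. We must define consistent distributions on all cliques, including those whose questions extend to no valid encoding.

*Names determined by a clique.* For a clique $C$, let $S_g(C)$ be the set of $i$ such that some member of $C$ sees $(g,i)$. If slot $r$ belongs to link $e$, then $S_e(C)\subseteq S_r(C)$. Call $g$ *heavy* if $|S_g(C)|>t$, and *light* otherwise.

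If the windows of a heavy group cover $W'$ clause numbers, then $(W')^D>W^D/600$, so $W'>(1-\gamma)W$. Every completion of the questions in $C$ therefore violates less than a $\gamma$ fraction of $\Psi_g$.

For a heavy slot, each completion puts its block within $\Delta/4$ of a codeword. This codeword is the same for all completions, because they are connected by single bit changes and $\Delta/2+1<\Delta$. So a heavy slot has a well-defined name, which it keeps in every larger clique. The slots of a heavy link are heavy, and their names and the link's signs form a clause of $\Phi$.

*The distribution.* For $S\subseteq P$, let
$$\omega_S(\xi,\zeta)=\prod_{i\in S}(1-\xi/i)(1-\zeta/i).$$
This polynomial equals $1$ at the origin and vanishes on the *$S$-lines*, meaning the rows and columns indexed by $S$. Define $\mu_C$ as follows.

1. Independently for each slot $r$, draw a uniform polynomial $A_r$ of total degree at most $2t$. Its value at the origin is prescribed to be $\alpha(\text{name of }r)$ if $r$ is heavy, and $0$ otherwise.
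2. For each link, put $Z_e=\prod_h(A_{r_h}-b_h)$. Let $Z_e^*=Z_e$ if $e$ is heavy, and $Z_e^*=Z_e-Z_e(0,0)\,\omega_{S_e(C)}$ otherwise. In both cases, $Z_e^*$ has degree at most $d$, vanishes at the origin, and agrees with $Z_e$ on the $S_e(C)$-lines.
3. Independently for each link, draw $(U_e,V_e)$ uniformly among the solutions of $Z_e^*=\xi U_e+\zeta V_e$ of total degree below $d$.

Table members answer with bits of the encoded rows and columns of these polynomials. If a proof member of $\Theta_{e,i,j}$ is present, then $i,j\in S_e(C)$, so the cell is good. That member answers from a valid proof chosen as a fixed function of the eight blocks. Every clause contains a proof bit, so every test passes.

*Consistency.* The answers depend only on each group's polynomials restricted to its $S_g(C)$-lines. We need two observations.

(a) If $|S|\le t$, the law of $A_r$ on the $S$-lines does not depend on its prescribed value at the origin. Adding a multiple of $\omega_S$ changes that value and preserves the restrictions.

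(b) The law of $(U_e,V_e)$ on the $S$-lines depends only on $Z_e^*$ on those lines. To see this, take two polynomials of degree at most $d$ that agree there and vanish at the origin. Their difference is $\omega_SH$ with $H(0,0)=0$. Write $H=\xi U'+\zeta V'$ with $U',V'$ of smaller degree. Translation by $\omega_S\cdot(U',V')$ is a bijection between the two solution sets, and it preserves the restrictions.

Now let $C\subseteq C'$, and compare the two experiments on the $S_g(C)$-lines. Given the slots' polynomials, the links are independent. A link heavy in $C$ is sampled by the same rule in both experiments, using only slots heavy in $C$. By (b), a link light in $C$ has the same conditional law in both, and this law depends only on its slots' restrictions to the $S_e(C)$-lines.

Both experiments therefore apply the same random map to the same kind of data: the whole polynomials of slots heavy in $C$, and the restrictions of the other slots to their $S_r(C)$-lines. These data have the same law in both, because heavy slots keep their names and (a) covers the others. Thus $\mu_C$ is the marginal of $\mu_{C'}$. The family is a point of $\mathcal F$ of value $1$. ∎
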